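# MINIMAX SELECTION RATES FOR VARYING COEFFICIENT MODELS UNDER UNCONDITIONAL MOMENT BOUNDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each coefficient of a varying coefficient model is zero, a nonzero constant, or varying. Tang, Wang, Zhu, and Song (2012) showed that these types can be told apart in mean regression when the errors have an unconditional moment of order $q>2$. We determine how weak the effects can be for this to remain possible. We assume a fixed number of bounded covariates whose second moment matrix given the index is uniformly nonsingular, an index density bounded above and below, and coefficients in a Hölder ball of order $r\ge1$. Uniformly consistent selection is then possible if and only if the nonzero constants are much larger than $n^{-1/2}$ and the varying coefficients are much farther than $\rho_n$ from the constants in $L_2$. The rate $\rho_n$ is the classical $n^{-2r/(4r+1)}$ exactly when $q\ge 8r/(2r+1)$. For smaller $q$ it is $n^{-q(2r+1)/\{2q(2r+1)+4\}}$. If the moment bound is imposed only on the conditional standard deviation, the classical rate requires $q\ge4$, and a third exponent appears. All the rates are attained, without logarithmic loss, by an explicit rule that uses $r$, $q$ and the bounds in the assumptions.

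*Key words and phrases:* Heavy tails, heteroscedasticity, minimax lower bound, separation of varying and constant effects, separation rate.

## 1. Introduction

Let $(Y_i,\boldsymbol X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X,U)$, where

$$Y=\boldsymbol X^T\boldsymbol\alpha(U)+e,\qquad E(e\mid \boldsymbol X,U)=0. \tag{1.1}$$

Here $U\in[0,1]$, $\boldsymbol X=(X^{(0)},\dots,X^{(p)})^T$ with $X^{(0)}\equiv1$, and the components $\alpha_k$ of $\boldsymbol\alpha$ have smoothness $r$. This is the varying coefficient model of Hastie and Tibshirani (1993). We write $\sigma^2(\boldsymbol X,U)=E(e^2\mid\boldsymbol X,U)$.

Three selection problems arise in (1.1): constant against varying, zero against varying, and zero against nonzero constant. Xia, Zhang, and Tong (2004) treated the first, and Wang and Xia (2009) the second. Tang, Wang, Zhu, and Song (2012) solved all three with one penalized spline procedure. Their Theorem 1 gives consistent selection of fixed coefficients when $r>3/2$. Apart from centering, it asks of the errors only an *unconditional* moment of order $q>2$, so the conditional variance may be rough and unbounded. It does not say how small an effect can be detected.

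Under bounds that hold uniformly in the covariates, the answer is classical. A departure from constancy can be detected when its $L_2$ norm exceeds $n^{-2r/(4r+1)}$; see Ingster and Suslina (2003), and Fan, Zhang, and Zhang (2001) for model (1.1). Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002) allow heteroscedasticity, with uniformly bounded conditional moments. Laurent, Loubes, and Marteau (2012) treat Gaussian sequences with unequal but known variances. Li, Chen, Wang, and Yu (2023) study heavy tails in change point testing, with a moment bound on each error. Closest to our question, Li and Neykov (2026) give an example in which noise concentrated on a short interval invalidates an *estimation* rate that holds under bounded conditional variance. To our knowledge, separation rates under an unconditional moment bound have not been determined, even for univariate regression.

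In this paper, we find these rates under each of the conditions

$$\text{(E)}\quad E|e|^q\le L,\qquad\qquad\text{(V)}\quad E\,\sigma(\boldsymbol X,U)^q\le L,$$

where $q>2$. Condition (E) is the moment condition of Tang et al. (2012), and it implies (V). Put

$$\eta_1=\frac1{2r},\qquad \eta_2=\frac{4}{q(2r+1)},\qquad \eta_3=\frac{6-q}{(8-q)r}.$$

For $r\ge1$, and under the design assumptions of Section 3, the minimax rate for separating varying from constant effects is

$$\rho_n=n^{-1/(2+\eta)},\qquad \eta=\begin{cases}\max(\eta_1,\eta_2)&\text{under (E)},\\ \max(\eta_2,\eta_3)&\text{under (V) with }q<4,\\ \eta_1&\text{under (V) with }q\ge4.\end{cases}\tag{1.2}$$

Each exponent comes from a different way of hiding an effect.

- For $\eta_1$, the effect is spread over the whole interval. This is Ingster's construction.
- For $\eta_2$, the effect is one narrow bump, and the whole moment budget is spent on top of it.
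- For $\eta_3$, the effect is carried by rare outliers and shows only when two of them fall in the same small cell. A few noisy cells with no effect produce enough such pairs to mask it.

The last construction adapts the heavy and light elements used in lower bounds for testing closeness of discrete distributions (Valiant (2011); Chan, Diakonikolas, Valiant, and Valiant (2014)). A single test handles all three mechanisms, without estimating the variance function.

Section 2 describes the selection rule. Section 3 states the upper and lower bounds. The proofs are in the Appendix.

## 2. The Proposed Selection Method

### 2.1. Estimation of the wavelet coefficients

Write $\rho=\rho_n$ and $d=\lceil r\rceil-1$, and let $L\ge1$ be the common bound in the assumptions of Section 3. Split the data into two halves of size $m=\lfloor n/2\rfloor$. Let $h_0$ be the largest dyadic length not exceeding $\rho^2$.

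On each dyadic interval $J$ of length $h_0$, regress $Y_i$ by least squares on

$$\boldsymbol z_i=\boldsymbol X_i\otimes\boldsymbol\pi\{(U_i-\inf J)/h_0\},$$

where $\boldsymbol\pi$ is an orthonormal basis of the polynomials of degree at most $d$ on $[0,1]$. Set the fit to zero on $J$ if

$$G_J=(mh_0)^{-1}\sum_{U_i\in J}\boldsymbol z_i\boldsymbol z_i^T$$

has an eigenvalue below $1/(2L^2)$. Doing this in each half gives piecewise polynomial estimates $\hat\alpha_k^{(1)}$ and $\hat\alpha_k^{(2)}$.

We expand these estimates in the basis of Alpert (1993). For a dyadic interval $I$ of length $h$, consider the functions supported on $I$ that are polynomials of degree at most $d$ on each half of $I$ and are orthogonal to all polynomials of degree at most $d$. For $I=[0,1]$, require only orthogonality to the constants. Let $\Psi_I$ be an orthonormal basis of this space.

Together with the constant function, the $\Psi_I$ form an orthonormal basis of $L_2[0,1]$. Each $\Psi_I$ has at most $2d+1$ elements, and they are bounded by a constant times $h^{-1/2}$. For a fixed $k$ and $\psi\in\Psi_I$, put

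$$\theta_\psi=\int\psi\alpha_k,\qquad \hat\theta^{(j)}_\psi=\int\psi\hat\alpha^{(j)}_k,\quad j=1,2.$$

### 2.2. The selection rule

Let $\delta_V$ and $\delta_C$ be the smallest varying and constant effects to be detected. The length $h_2$ and the functions $\varphi_h$ are given in Section 2.3. For each $k=0,\dots,p$, proceed as follows.

*Step* 1. Compute

$$T=\sum_{h\ge h_2}\ \sum_{|I|=h}\ \sum_{\psi\in\Psi_I}\hat\theta^{(1)}_\psi\,\varphi_h\big(\hat\theta^{(2)}_\psi\big).\tag{2.1}$$

Label $\alpha_k$ as varying if $T>\delta_V^2/2$.

*Step* 2. Otherwise, label $\alpha_k$ as a nonzero constant if $|\int\hat\alpha_k^{(1)}|>\delta_C/2$, and as zero if not.

### 2.3. Selection of tuning parameters

Let $q^*=8r/(2r+1)$. Under (E), replace $q$ by $\min(q,q^*)$, and under (V), by $\min(q,4)$. The moment condition still holds, and $\eta$ is unchanged. Set

$$h_1=\rho^{2/(2r+1)},\qquad h_2=\rho^{1/r},\qquad D_h=(n^{q/2}\rho^4h)^{2/(4-q)},\qquad a_h=LD_h^{1/2},$$

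and

$$\varphi_h(x)=\begin{cases}x,&h>h_1,\\ a_h\sin(x/a_h),&h_2\le h\le h_1.\end{cases}$$

When $q=4$, take $D_h=\infty$ and $\varphi_h(x)=x$ for all $h$.

**Remark 1.** With $\varphi_h(x)=x$, (2.1) is the usual split-sample quadratic statistic, whose variance involves the fourth power of $\sigma$. A penalized fit shrinks small coefficients, whereas $\varphi_h$ caps large ones. Bounded transformations are standard in robust estimation; see Catoni (2012). We transform only one factor, so that skewed errors do not bias $T$ when $\alpha_k$ is constant. The sine lets us control the bias under the alternative through a characteristic function.

## 3. Asymptotic Properties

Fix $p\ge0$, $r\ge1$, $q>2$ and $L\ge1$. We make the following assumptions.

A1. Each $\alpha_k$ and its first $d$ derivatives are bounded by $L$, and $|\alpha_k^{(d)}(u)-\alpha_k^{(d)}(u')|\le L|u-u'|^{r-d}$.

A2. Almost surely, $\max_k|X^{(k)}|\le L$ and the eigenvalues of $E(\boldsymbol X\boldsymbol X^T\mid U)$ are at least $1/L$.

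A3. The density of $U$ lies between $1/L$ and $L$ on $[0,1]$.

A4. The error satisfies a specified one of (E) and (V).

No smoothness of the design or of the variance function is assumed.

Let $\Delta(\alpha)$ be the $L_2[0,1]$ distance from $\alpha$ to the constants. Let $\mathcal P(\delta_V,\delta_C)$ be the set of laws satisfying (1.1) and A1–A4 in which each $\alpha_k$ is zero, is a constant with $|\alpha_k|\ge\delta_C$, or has $\Delta(\alpha_k)\ge\delta_V$. The *risk* of a rule is the supremum over $\mathcal P(\delta_V,\delta_C)$ of the probability that it mislabels some coefficient. Throughout, $\rho_n$ is given by (1.2).

**Theorem 1.** *There is a constant $C=C(p,r,q,L)$ such that, for all $\delta_V,\delta_C\in(0,1]$ and $n\ge2$, the rule of Section 2 has risk at most*

$$C\Big(\frac{\rho_n}{\delta_V}+\frac1{n^{1/2}\delta_C}\Big).$$

**Theorem 2.** *For every $B>0$ there is a $c>0$ such that the following hold for all large $n$.*

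(a) *If $\delta_V\le B\rho_n$, every rule has risk at least $c$.*

(b) *If $\delta_C\le Bn^{-1/2}$, every rule has risk at least $c$.*

*Both bounds hold already when $U$ is uniform, $X^{(1)},\dots,X^{(p)}$ are independent random signs independent of $U$, and all coefficients but one are known to be zero. The remaining coefficient can be restricted to be zero or varying in* (a), *and zero or constant in* (b).

**Corollary 1.** *For sequences $\delta_V,\delta_C\in(0,1]$, the minimax risk tends to zero if and only if $\delta_V/\rho_n\to\infty$ and $n^{1/2}\delta_C\to\infty$. The rate $\rho_n$ equals $n^{-2r/(4r+1)}$ if and only if $q\ge8r/(2r+1)$ under* (E), *and if and only if $q\ge4$ under* (V).

The corollary follows from the two theorems, by passing to subsequences, and from (1.2). It settles all three selection problems. Constant against varying, and zero against varying, both have rate $\rho_n$. Zero against nonzero constant has rate $n^{-1/2}$.

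**Remark 2.** In the range $r>3/2$ of Tang et al. (2012), we have $q^*>3$. Thus their moment condition with $q\le3$ never permits the classical rate, whatever method is used. On the other hand, $\eta<1/r$ in every case, so $\rho_n$ is polynomially smaller than their estimation rate $n^{-r/(2r+1)}$. Their theorem concerns fixed coefficients and is not contradicted.

**Remark 3.** Homoscedastic errors with finite variance, such as the $t(3)$ errors in their simulations, satisfy (V) with $q=4$ for a suitable $L$. Heavy tails alone therefore cost nothing in rate. The loss under (E) comes from heteroscedasticity, since the errors in that lower bound take at most two values given the covariates. The exponent $\eta_3$ needs both features. It exceeds $\eta_2$ exactly when $q(6-q)>2r(4-q)^2$.

**Remark 4.** A2 is stronger than the unconditional eigenvalue assumption of Tang et al. (2012). Some conditional requirement is needed: if $X^{(1)}=U$, then $(\alpha_0,\alpha_1)=(u,0)$ and $(0,1)$ give the same law. We do not treat quantile regression, growing $p$, or adaptation to unknown $r$, $q$ and $L$.

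## Appendix

We write $x\lesssim y$ if $x\le Cy$ with $C=C(p,r,q,L)$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. We take $n$ large, since Theorem 1 is trivial for bounded $n$.

### A.1. Some useful lemmas

In Sections A.1 and A.2, $q$ has been reduced as in Section 2.3. Thus $2<q\le4$, and under (E) we have $q\le q^*$ and $\eta=\eta_2$. In all cases,

$$n=\rho^{-2-\eta},\qquad \max(\eta_1,\eta_2)\le\eta<1/r.$$

Sums over $h$ run over the dyadic lengths in $[h_2,1]$. We use two elementary facts about power functions of $h$.

(P1) An inequality between two power functions holds on an interval if it holds at both ends.

(P2) If one power function increases and another decreases, the sum of their minimum over dyadic $h$ is at most a constant times their value at the crossing point.

**Lemma A.1.** In each half $j$, we have $\hat\theta^{(j)}_\psi=\sum_iw_i(\psi)Y_i$, where the weights depend only on the design of that half and

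$$|w_i(\psi)|\lesssim n^{-1}h^{-1/2}\,1(U_i\in I),\qquad\psi\in\Psi_I,\ |I|=h\ge h_2.$$

There is an event $\mathcal D_j$, determined by the same design, with $P(\mathcal D_j^c)\lesssim\rho$, on which

$$\beta^{(j)}_\psi=\sum_iw_i(\psi)\boldsymbol X_i^T\boldsymbol\alpha(U_i)-\theta_\psi$$

satisfies $|\beta^{(j)}_\psi|\lesssim\rho^2h^{1/2}$ for all such $\psi$. The same holds for $\psi\equiv1$, with $h=1$.

**Proof.** By A2 and A3, the eigenvalues of $EG_J$ are at least $L^{-2}$. Let $\mathcal D_j$ be the event that every $G_J$ has eigenvalues at least $1/(2L^2)$ and every $J$ contains at most $2Lmh_0$ observations. The $\boldsymbol z_i$ are bounded, so Bernstein's inequality, applied entrywise, gives

$$P(\mathcal D_j^c)\lesssim\rho^{-2}\exp(-cn\rho^2)\lesssim\rho.$$

For $u\in J$, the fit has the form $\sum_{U_i\in J}\omega_i(u)Y_i$ with $|\omega_i(u)|\lesssim(nh_0)^{-1}$. Integration against $\psi$ gives the bound on the weights.

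On $\mathcal D_j$, the fit reproduces polynomial coefficients of degree $d$, and $\sum_i|\omega_i(u)|\lesssim1$. By Taylor's formula, its conditional bias is $\lesssim h_0^r\le\rho^2$ uniformly in $u$. Finally, $\|\psi\|_{L_1}\le h^{1/2}$. ∎

Define

$$b_h=h^{r+1/2},\qquad \tau_h=(h^{2r}/\rho^2)^{2/q},\qquad M_h=n(hD_h)^{1/2}.$$

**Lemma A.2.** If $q<4$, the following hold.

(i) For $h\ge h_1$, we have $h^{-2/q}/n\le\rho^2\le D_h$.

(ii) For $h_2\le h\le h_1$, we have $D_h\ge b_h^2$ and $nD_h\ge\tau_h$.

(iii) Under (V), $nb_hD_h^{1/2}\ge\tau_h$ for $h_2\le h\le h_1$.

(iv) Under (E), with $s=\min(q,3)$, we have $\sum_{h\le h_1}h^rM_h^{1-s}\lesssim\rho^2$.

For all $q\le4$ and $x>0$,

$$\sum_h\min(h^{-2/q}/n,D_h)\lesssim\rho^2,\qquad
\Big[\sum_h\{\min(x,D_h)/h\}^{1/2}\Big]^2\lesssim n^{q/2}\rho^4x^{q/2-1}.\tag{A.1}$$

**Proof.** For (i), note that $h_1^{-2/q}/n=\rho^{2+\eta-\eta_2}\le\rho^2$ and that $D_h=\rho^2(n\rho^2h^{2/q})^{q/(4-q)}$.

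For (ii) and (iii) we use (P1). At $h_1$ we have $b_h=\rho$ and $\tau_h=h^{-2/q}$, so both follow from (i). At $h_2$ we have $\tau_h=1$ and $b_h^2=\rho^{2+1/r}\le1/n$. Moreover,

$$nD_h=(n\rho^{2+\eta_1})^{4/(4-q)}\ge1,\qquad n^2b_h^2D_h=(n\rho^{2+\eta_3})^{(8-q)/(4-q)}.$$

The last quantity is at least one under (V). This proves (ii) and (iii).

There are $O(\log n)$ terms in (iv). By (P1), it suffices to show that $\Lambda_h=\rho^2h^{-r}M_h^{s-1}$ exceeds a positive power of $n$ at $h_1$ and at $h_2$.

At $h_1$, part (i) gives $M_h\ge n\rho h^{1/2}$, and hence

$$\Lambda_h\ge(n\rho^2)^{s/2}(nh)^{s/2-1}h\ge h^{1-s/q}(nh)^{s/2-1}.$$

Since $h_1\ge n^{-1/3}$, this is at least $n^{(q-2)/3}$ if $s=q$, and at least $n^{1/4}$ if $s=3<q$.

At $h_2$ we have $\Lambda_h=\rho M_h^{s-1}$. If $s=3$, then (ii) gives $M_h^2\ge nh\ge n\rho$, so $\Lambda_h\ge n\rho^2=\rho^{-\eta}$. If $s=q$, substituting $n=\rho^{-2-\eta_2}$ gives $M_h=\rho^{-\mu}$ with

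$$\mu=1+\frac{2r(4-q)^2-q(6-q)}{2rq(2r+1)(4-q)}\ \ge\ 1-\frac{(q-2)(16-3q)}{8q}\ >\ \frac1{q-1}.$$

The first inequality uses $r\ge1$ and $(2r+1)(4-q)\ge4$, the latter being $q\le q^*$. The second reduces to $3q^2-11q+16>0$, which always holds. This proves (iv).

For $q<4$, both parts of (A.1) follow from (P2). In the first sum, the two functions cross at the value $\rho^2$. In the second, $D_h/h$ increases with $h$ because $q>2$, and it crosses $x/h$ at the value $n^{q/2}\rho^4x^{q/2-1}$. For $q=4$, both sums are dominated by their last terms, and $h_2^{-1}=n^2\rho^4$. ∎

**Lemma A.3.** Let $\xi=\sum_i\xi_i$ be a sum of independent centered variables. For $a>0$, $\theta\in\mathbb R$ and $s\in[2,3]$,

$$\Big|E\,a\sin\frac{\theta+\xi}a-a\sin\frac\theta a\Big|\le\frac{|\theta|\,E\xi^2}{2a^2}+a^{1-s}\sum_iE|\xi_i|^s.$$

**Proof.** By the addition formula, the left side is at most

$$|\theta|\,E\{1-\cos(\xi/a)\}+a|E\sin(\xi/a)|.$$

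The first term is at most $|\theta|E\xi^2/(2a^2)$. For the second, $E\sin(\xi/a)$ is the imaginary part of the product of the characteristic functions of the $\xi_i$ at $1/a$. Complex numbers of modulus at most one satisfy $|\mathrm{Im}\prod_i z_i|\le\sum_i|\mathrm{Im}\,z_i|$. Since $E\xi_i=0$ and $|\sin x-x|\le|x|^s$, each $|E\sin(\xi_i/a)|$ is at most $E|\xi_i/a|^s$. ∎

### A.2. The proof of Theorem 1 in four steps

Fix $k$. Write $\Delta=\Delta(\alpha_k)$, $\mathcal D=\mathcal D_1\cap\mathcal D_2$ and $\theta_I^2=\sum_{\psi\in\Psi_I}\theta_\psi^2$. In a sum over $\psi$, the symbols $I$ and $h$ denote the interval and the length attached to $\psi$. By A1 and Taylor's formula, $|\theta_\psi|\le Lb_h$. Hence

$$\Delta^2-C\rho^2\le\sum_{h\ge h_2}\sum_{|I|=h}\theta_I^2\le\Delta^2.\tag{A.2}$$

Let $v(u)=E(e^2\mid U=u)$. Let $v_I$ be the average of $v$ over $I$, and let $v^*(u)$ be the supremum of $v_I$ over dyadic $I\ni u$. Either moment condition gives $\int v^{q/2}\lesssim1$. Since $q>2$, Jensen's inequality and Doob's maximal inequality give

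$$\sum_{|I|=h}v_I^{q/2}\lesssim h^{-1},\qquad \int(v^*)^{q/2}\lesssim1.\tag{A.3}$$

In particular, $v_I\lesssim h^{-2/q}$.

Write $\hat\theta^{(j)}_\psi=\theta_\psi+\beta^{(j)}_\psi+\xi^{(j)}_\psi$, where $\xi^{(j)}_\psi=\sum_iw_i(\psi)e_i$. By Lemma A.1, $E(\xi_\psi^{(j)})^2\lesssim v_I/n$. Put

$$F_\psi=\varphi_h(\hat\theta_\psi^{(2)}),\qquad Z_\psi=\varphi_h(\theta_\psi+\xi^{(2)}_\psi)-\varphi_h(\theta_\psi).$$

Since $\varphi_h$ is 1-Lipschitz,

$$|F_\psi-\varphi_h(\theta_\psi)-Z_\psi|\le|\beta_\psi^{(2)}|,\qquad EZ_\psi^2\lesssim\min(v_I/n,D_h).\tag{A.4}$$

The bound by $D_h$ uses $|\varphi_h|\le a_h$ for $h\le h_1$, and Lemma A.2(i) for $h>h_1$.

We decompose

$$T=\sum_\psi\beta^{(1)}_\psi F_\psi+\sum_\psi\xi_\psi^{(1)}F_\psi+\sum_\psi\theta_\psi F_\psi=T_1+T_2+T_3 .$$

**(I) The approximation term $T_1$.** On $\mathcal D$ we have $|F_\psi|\lesssim b_h+|\xi_\psi^{(2)}|+\rho^2h^{1/2}$. Since $\sum_{|I|=h}hv_I\lesssim1$ and $nh_2\ge1$,

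$$E|T_1|1_{\mathcal D}\lesssim\rho^2\sum_h\{h^r+(nh)^{-1/2}+\rho^2\}\lesssim\rho^2.$$

**(II) The noise term $T_2$.** Let $H(u)=\sum_\psi|F_\psi|h^{-1/2}1(u\in I)$. Given the second half of the sample, $T_2$ is a weighted sum of the errors of the first half. By Lemma A.1, its conditional second moment is $\lesssim n^{-1}\int vH^2$.

On $\mathcal D_2$, (A.4) gives $H\lesssim H_1+H_2+\rho^2\log n$. Here $H_1$ and $H_2$ are defined like $H$, with $\theta_\psi$ and $Z_\psi$ in place of $F_\psi$. The last term contributes $\lesssim\rho^4$ to $n^{-1}\int vH^2$.

For $H_1$, Hölder's inequality and (A.3) give

$$\sum_{|I|=h}v_I\theta_I^2\lesssim h^{-2/q}\min(b_h,\Delta)^{4/q}\Delta^{2-4/q}=\min\big(h^{4r/q}\Delta^{2-4/q},\,h^{-2/q}\Delta^2\big).$$

The two power functions cross at the value $\Delta^{2-\eta_2}$. Minkowski's inequality over $h$ and (P2) then give

$$n^{-1}\int vH_1^2\lesssim\rho^{2+\eta_2}\Delta^{2-\eta_2}\le\rho^4+\rho^2\Delta^2.$$

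For $H_2$, Minkowski's inequality, (A.4) and (A.1) give, at each $u$,

$$EH_2(u)^2\lesssim\Big[\sum_h\{\min(v^*(u)/n,D_h)/h\}^{1/2}\Big]^2\lesssim n\rho^4v^*(u)^{q/2-1}.$$

Since $v\le v^*$ almost everywhere, (A.3) yields $n^{-1}E\int vH_2^2\lesssim\rho^4$. Therefore

$$E|T_2|1_{\mathcal D}\lesssim\rho^2+\rho\Delta.$$

**(III) The signal term $T_3$.** Put

$$S=\sum_\psi\theta_\psi\varphi_h(\theta_\psi),\qquad Z=\sum_\psi\theta_\psi Z_\psi.$$

On $\mathcal D$, (A.4) gives $|T_3-S-Z|\lesssim\rho^2\sum_hh^r\lesssim\rho^2$.

By Lemma A.2(ii), $|\theta_\psi|\le a_h$ wherever the sine is used. Hence $5\theta_\psi^2/6\le\theta_\psi\varphi_h(\theta_\psi)\le\theta_\psi^2$, and (A.2) gives

$$5\Delta^2/6-C\rho^2\le S\le\Delta^2.\tag{A.5}$$

It remains to bound $Z$. Let $E'$ denote expectation given the design. Given the design, the $Z_\psi$ attached to distinct intervals of the same length are independent. By (A.4), Minkowski's inequality over $h$, the Cauchy–Schwarz inequality and (A.1),

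$$\{E(Z-E'Z)^2\}^{1/2}\lesssim\sum_h\Big\{\min(h^{-2/q}/n,D_h)\sum_{|I|=h}\theta_I^2\Big\}^{1/2}\lesssim\rho\Delta.$$

The lengths at which $\varphi_h$ is linear contribute nothing to $E'Z$. So we may assume $q<4$, and in the rest of this step we sum only over $h_2\le h\le h_1$. Apply Lemma A.3 conditionally on the design, and then take expectations using Lemma A.1. For $s\in[2,3]$ this gives

$$E|E'Z|\lesssim\sum_\psi\frac{\theta_\psi^2v_I}{nD_h}+\sum_\psi|\theta_\psi|\,h^{-1/2}M_h^{1-s}\int_IE(|e|^s\mid U=u)\,du.\tag{A.6}$$

Let $R=\sum_\psi|\theta_\psi|b_hv_I/\tau_h$. By Lemma A.2(ii), the first sum in (A.6) is $\lesssim R$. The second sum is bounded according to the moment condition.

- Under (V), take $s=2$. The sum equals $\sum_\psi|\theta_\psi|v_I/(nD_h^{1/2})$, which is at most $R$ by Lemma A.2(iii).
- Under (E), take $s=\min(q,3)$. The sum is $\lesssim\sum_hh^rM_h^{1-s}\lesssim\rho^2$ by Lemma A.2(iv).

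To bound $R$, put $x_I=v_I/\tau_h$ and

$$Q=\sum_h\sum_{|I|=h}b_h^2\min(x_I,x_I^2).$$

Use the Cauchy–Schwarz inequality on the terms with $x_I\le1$, and $|\theta_\psi|\le Lb_h$ on the others. This gives $R\lesssim\Delta Q^{1/2}+Q$. Since $b_h^2=h\rho^2\tau_h^{q/2}$,

$$Q\le\rho^2\int\sum_h\min\big\{v^*\tau_h^{q/2-1},\,(v^*)^2\tau_h^{q/2-2}\big\}\,du\lesssim\rho^2\int(v^*)^{q/2}\lesssim\rho^2.$$

Here (P2) applies because $2<q<4$. Thus $E|Z|\lesssim\rho^2+\rho\Delta$.

**(IV) The error probabilities.** Steps (I)–(III) give

$$E|T-S|1_{\mathcal D}\lesssim\rho^2+\rho\Delta.$$

We may assume that $\delta_V/\rho$ exceeds a large constant, since otherwise the theorem is trivial.

If $\alpha_k$ is constant, then $S=\Delta=0$. Markov's inequality gives $P(T>\delta_V^2/2)\lesssim\rho^2/\delta_V^2+\rho$.

If $\Delta\ge\delta_V$, then (A.5) gives $S\ge3\Delta^2/4$. Hence

$$P(T\le\delta_V^2/2)\le P(|T-S|\ge\Delta^2/4)\lesssim\rho/\delta_V.$$

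Finally, Lemma A.1 with $\psi\equiv1$ gives

$$E\Big|\int\hat\alpha_k^{(1)}-\int\alpha_k\Big|1_{\mathcal D}\lesssim\rho^2+n^{-1/2}\lesssim n^{-1/2}.$$

So Step 2 mislabels a zero or constant coefficient with probability $\lesssim(n^{1/2}\delta_C)^{-1}+\rho$. Summing over $k$ completes the proof. ∎

### A.3. The proof of Theorem 2

Here $q$ is the original moment order. Use the design described in the theorem, fix $k$, and put $Y=X^{(k)}W$, where $(W,U)$ is independent of $\boldsymbol X$. Then $\alpha_k(u)=g(u)=E(W\mid U=u)$, the other coefficients vanish, and $|e|=|W-g(U)|$. Assumptions A2 and A3 hold. Since $\boldsymbol X$ is ancillary, it suffices to consider the sample $(W_i,U_i)$.

In each case below we construct two priors. With probability $1-o(1)$, the first gives a law in the class with $g=0$, and the second gives a law in the class with a nonzero effect of the required size. Let $\bar P_0$ and $\bar P_1$ be the resulting mixtures.

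Suppose that $1+\chi^2(\bar P_1,\bar P_0)\le\Omega$ for a constant $\Omega$, either unconditionally or conditionally on each design in a set of probability $1-o(1)$. Apply the Cauchy–Schwarz inequality to the event that $\alpha_k$ is not labeled zero. The risk $\mathcal R$ of any rule then satisfies

$$1-\mathcal R-o(1)\le[\Omega\{\mathcal R+o(1)\}]^{1/2},$$

so $\mathcal R$ is bounded away from zero. It therefore suffices to bound the $\chi^2$ divergence.

For part (b), let $W=\pm1/2$, with mean $0$ or $Bn^{-1/2}$. Then $|e|\le1$ and $1+\chi^2=(1+4B^2/n)^n\le\exp(4B^2)$.

For part (a), put $\delta=B\rho_n$. Fix a nonzero smooth function $\zeta$ supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. Divide $[0,1]$ into $K$ cells $I$ of length $h=1/K$, and put $\zeta_I(u)=\zeta\{(u-\inf I)/h\}$. We use the functions

$$g=\gamma\sum_Is_I\zeta_I,\qquad\gamma=c_0h^r,\qquad s_I\in\{-1,0,1\}.$$

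They satisfy A1 when $c_0\le1/2$ is small enough. If $N$ of the $s_I$ are nonzero, then $\Delta(g)^2=Nh\gamma^2\|\zeta\|_{L_2}^2$. In each construction, $K$ is the largest integer for which the stated lower bound on $N$ guarantees $\Delta(g)\ge\delta$.

**(I) The exponents $\eta_1$ and $\eta_2$.** Take $N=K$ or $N=1$, and put $A=(Nh)^{-1/q}/2$. On the first $N$ cells, let $W=\pm A$ with probabilities $\{1\pm g(U)/A\}/2$. Elsewhere let $W=0$. Then $E|e|^q\le Nh(2A)^q=1$, so both (E) and (V) hold.

The first prior has $g=0$. The second gives independent random signs $s_I$ to the first $N$ cells. If $g$ and $g'$ are independent draws from it, then

$$1+\chi^2=E\Big(1+A^{-2}\int gg'\Big)^n\le\exp\{N(nh\gamma^2/A^2)^2/2\}.$$

For $N=K$ we have $h^r\asymp\delta$, and the exponent is $\lesssim(n\delta^{2+\eta_1})^2$. For $N=1$ we have $h^{r+1/2}\asymp\delta$, and the exponent is $\lesssim(n\delta^{2+\eta_2})^2$. This proves (a) when $\eta=\eta_1$ or $\eta=\eta_2$.

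**(II) The exponent $\eta_3$.** Suppose that (V) is specified, $q<4$ and $\eta=\eta_3$. We will have $N\ge K/2$, so that $h^r\asymp\delta$. Put

$$A=\frac1{2\gamma},\qquad\lambda=\frac1{nh},\qquad\varepsilon=\frac{2\gamma^2}\lambda,\qquad\omega=\frac{\varepsilon^{q/2}}2.$$

For fixed $B$, $\varepsilon$ has the order of $K^{-2/(8-q)}$. Hence $\varepsilon\to0$ and, because $q<4$, $K\omega\to\infty$. Also, $nh$ grows like a positive power of $n$.

Under both priors, each cell is independently *noisy* with probability $\omega$, and *quiet* otherwise. Let $W$ take the values $(0,A,-A)$ with probabilities

$$\begin{aligned}
p_*&=\big(1-\lambda,\ \lambda/2,\ \lambda/2\big)&&\text{in a noisy cell},\\
p_x&=\big(1-\varepsilon\lambda,\ \varepsilon\lambda(1+x)/2,\ \varepsilon\lambda(1-x)/2\big),\quad x=s_I\zeta_I(U),&&\text{in a quiet cell}.
\end{aligned}$$

The conditional mean of $W$ is zero in a noisy cell and $\gamma s_I\zeta_I(U)$ in a quiet cell. The first prior sets all $s_I=0$. The second gives the quiet cells independent random signs.

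The conditional second moment of $W$ is $1/2$ in a quiet cell and $1/(2\varepsilon)$ in a noisy cell. By Chebyshev's inequality, at most $2K\omega$ cells are noisy with probability $1-o(1)$. On that event,

$$E\sigma^q\le2^{-q/2}+2\omega(2\varepsilon)^{-q/2}=2^{1-q/2}\le1,$$

and $N\ge K/2$ under the second prior. Both priors thus have the required support.

Condition on a design in which each cell contains at most $2nh=2/\lambda$ observations. Such designs have probability $1-o(1)$. The cells are then independent under both mixtures.

Consider one cell, with $n_I$ observations. Let $P_*$ be the law of its responses when it is noisy. Let $P_0$ be the law when it is quiet with $s_I=0$, and $P_1$ the law when it is quiet with a random sign. The two mixtures on this cell are $(1-\omega)P_j+\omega P_*$, $j=0,1$. Their $\chi^2$ divergence is at most

$$\omega^{-1}\sum\frac{(P_1-P_0)^2}{P_*}.$$

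For one observation, direct calculation gives

$$\sum\frac{p_xp_{x'}}{p_*}=\kappa+\varepsilon^2\lambda xx',\qquad\kappa=1+\frac{\lambda(1-\varepsilon)^2}{1-\lambda}\in[1,1+2\lambda].$$

With independent signs $s$ and $s'$, it follows that

$$\sum\frac{(P_1-P_0)^2}{P_*}=E\prod_{U_i\in I}\{\kappa+\varepsilon^2\lambda ss'\zeta_I(U_i)^2\}-\kappa^{n_I}
\le\kappa^{n_I}\{\cosh(n_I\lambda\varepsilon^2)-1\}\lesssim\varepsilon^4,$$

because $n_I\lambda\le2$. Multiplying over the cells gives

$$\log(1+\chi^2)\lesssim K\varepsilon^4/\omega\lesssim\delta^{-1/r}(n\delta^{2+1/r})^{(8-q)/2}=(n\delta^{2+\eta_3})^{(8-q)/2}.$$

The right side depends only on $B$, $r$ and $q$. This proves (a) when $\eta=\eta_3$, and completes the proof of Theorem 2. ∎
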